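# Intrinsic Cramér-Rao Bounds for Heteroscedastic PCA: A Two-Point Proof and Control of the Curvature Term

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the intrinsic Cramér-Rao bounds of Collas *et al.* for the subspace and textures of a heteroscedastic signal in white Gaussian noise. Each coordinate of the error is bounded by comparing two distributions. The proof uses the Cauchy-Schwarz inequality, the Gaussian integral and one $2\times2$ determinant. It needs neither a Fisher information matrix nor a Cramér-Rao theorem on manifolds. The original result neglects a curvature term. Our proof keeps this term, and a short additional argument shows that its relative effect vanishes as the information in the sample grows. An example shows that it cannot be omitted at low SNR.**

***Index Terms*—Probabilistic PCA, Heteroscedastic data, Intrinsic Cramér-Rao bound, Grassmann manifold, Hammersley-Chapman-Robbins inequality**

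## I. Introduction

The accuracy of a subspace estimate is naturally measured by its principal angles with the true subspace. Lower bounds for such errors belong to intrinsic estimation theory [2]–[5]. In particular, Smith [4] established a general intrinsic Cramér-Rao lower bound (iCRLB) and applied it to Gaussian signals of constant power. Low-rank elliptical models were treated in [6]. For signals whose power varies between samples, Collas *et al.* [1, Proposition 4] obtained closed-form bounds on both the subspace and the powers. That result is the subject of this paper.

Two issues remain with its derivation. First, it is long compared with the formulas it produces. It computes the Fisher metric, restricts it to the horizontal space of a quotient manifold, assembles and inverts the Fisher matrix, and then invokes Smith's general theorem. Second, the curvature terms of that theorem are discarded without an estimate. We address these issues as follows.

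i) *A direct proof.* The squared error is a sum of squared coordinates. We bound each one by rotating one column of the basis or by rescaling one power. Different coordinates never interact, so there are no cross terms to compute and no matrix to invert. The whole proof is in Appendices A and B.

ii) *Control of the curvature.* The same inequality, used with a finite rotation angle, gives a closed-form bound in which nothing is neglected. This goes beyond [1] and is not needed for i).

The two-point inequality that we use is due to Hammersley [7] and to Chapman and Robbins [8]. It was adapted to group orbits in [9]. The closest work in method is that of Wahl [10], [11], who combines plane rotations, Gaussian $\chi^2$-divergences and derivatives of projectors. His results concern the Hilbert-Schmidt risk of PCA with identically distributed real samples, in the Bayes, minimax or equivariant sense. We borrow these ingredients and apply them to the geodesic error of unbiased estimators, with unequal powers. Curvature terms that disappear in a large-sample limit also occur in the efficiency theory of [12]. No lemma or bound from these papers is assumed below.

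Section II fixes the model and the error measure. Section III introduces the pairs of distributions to be compared. Section IV states and discusses the bounds. Proofs are gathered in the Appendix.

## II. Model and parameter space

### A. Signal model

Let $1\le k<p$. We observe independent vectors

$$x_i\sim\mathbb{C}\mathcal N(0,\ I_p+\tau_iUU^H),\qquad 1\le i\le n, \tag{1}$$

where $U\in\mathbb C^{p\times k}$ satisfies $U^HU=I_k$ and the textures $\tau_i$ are positive. Only the span of $U$ matters, so the parameter $\theta=(U,\tau)$ lies in $\mathcal M=\mathrm{Gr}_{p,k}\times(\mathbb R^{++})^n$. We write

$$w_i=\frac{\tau_i}{1+\tau_i},\qquad c_i=\frac{w_i^2}{1-w_i}=\frac{\tau_i^2}{1+\tau_i},\qquad J=\sum_{i=1}^n c_i .$$

The inverse covariance of $x_i$ is $I_p-w_iUU^H$. The quantity $J$ is denoted $nc_\tau$ in [1].

### B. Error measure

Let $\hat\theta=(\hat U,\hat\tau)$ be an estimator, and let $\Theta$ be the diagonal matrix of the $k$ principal angles between $U$ and $\hat U$. Given $\alpha,\beta>0$, the squared errors are

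$$d_{\mathrm{Gr}}^2=\|\Theta\|_F^2,\qquad d_\tau^2=\sum_i(\log\hat\tau_i-\log\tau_i)^2,\qquad d_{\mathcal M}^2=\alpha\, d_{\mathrm{Gr}}^2+\beta\, d_\tau^2 .$$

Here $d_{\mathrm{Gr}}$ is the usual Riemannian distance on $\mathrm{Gr}_{p,k}$. The subspace error vector is defined from a thin SVD:

$$Z=(I_p-UU^H)\hat U(U^H\hat U)^{-1}=X\tan(\Theta)Y^H,\qquad \log_U\hat U=X\Theta Y^H. \tag{2}$$

Its columns are orthogonal to $U$, and its Frobenius norm is $d_{\mathrm{Gr}}$.

As in [1], [4], the estimator is *unbiased at $\theta$* if $\log_U\hat U$ and all the $\log\hat\tau_i-\log\tau_i$ have mean zero under $\theta$. Whenever a bias is considered, (2) is understood to be defined almost surely. All the distributions (1) have the same null sets.

## III. Geometry of test paths

### A. One path for each coordinate

Fix $\theta$. We use two kinds of *test paths* $\theta_t$, $t\ge0$, starting at $\theta_0=\theta$. Each comes with a scalar $a_t$, the coordinate of the error along the path as seen from $\theta_t$.

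*Rotations.* Fix an orthonormal basis $b_1,\dots,b_{p-k}$ of the orthogonal complement of $U$. Choose a column $u=Ue_j$ and one of the $2(p-k)$ vectors $v\in\{b_l,\ \mathrm i\,b_l\}_l$. Set

$$u_t=u\cos t+v\sin t,\qquad v_t=-u\sin t+v\cos t .$$

Let $U_t$ be $U$ with its $j$th column replaced by $u_t$, and define

$$\theta_t=(U_t,\tau),\qquad a_t=\mathfrak{Re}\big(v_t^H(\log_{U_t}\hat U)\,e_j\big).$$

*Scalings.* Choose $i$, replace $\tau_i$ by $\tau_ie^t$, and define

$$a_t=\log\hat\tau_i-\log(\tau_ie^t).$$

There are $2k(p-k)$ rotations and $n$ scalings. By Pythagoras' theorem,

$$d_{\mathrm{Gr}}^2=\sum_{\text{rotations}}a_0^2,\qquad d_\tau^2=\sum_{\text{scalings}}a_0^2 . \tag{3}$$

We write $\mathbb E_t$ for expectation under $\theta_t$, and $\mathbb E=\mathbb E_0$. The estimator is *locally unbiased at $\theta$* if, on each test path, $\mathbb E[a_0]=0$ and $\mathbb E_t[a_t]=o(t)$ as $t\to0$. This is weaker than being unbiased in a neighborhood of $\theta$.

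### B. Curvature term

In a flat space, moving the reference point by $t$ lowers the corresponding error coordinate by exactly $t$. The curvature term measures the failure of this rule.

**Definition 1** (Curvature term)**.** *On each test path, let*

$$r_t=a_t-a_0+t. \tag{4}$$

*For scalings, $r_t=0$. Let $\kappa$ be the largest value of $\limsup_{t\downarrow0}|\mathbb E_t[r_t]|/t$ over the rotations.*

In the theory of [4], the curvature terms come from the difference between the covariant derivative of $\theta\mapsto\log_\theta\hat\theta$ and minus the identity. The test paths are geodesics, and along them this difference has component $\mathrm da_t/\mathrm dt+1=\mathrm dr_t/\mathrm dt$. Neglecting curvature, as is done in [1], therefore drops $r_t$ and sets $\kappa=0$.

### C. Likelihood ratios

Let $\Lambda_t$ be the density of the sample under $\theta_t$ divided by its density under $\theta$. The model enters the proof only through the following computation. The case $q=2$ suffices for the result of [1].

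**Proposition 1** (Moments of the likelihood ratio)**.** *For a rotation, if $q>1$ and $q(q-1)Jt^2<1$, then*

$$\mathbb E[\Lambda_t^q]=\prod_{i=1}^n\frac1{1-q(q-1)c_i\sin^2t}. \tag{5}$$

*For the scaling of $\tau_i$, if $\delta=w_i(e^t-1)<1$, then*

$$\mathbb E[\Lambda_t^2]=(1-\delta^2)^{-k}. \tag{6}$$

*Proof.* Given in Appendix A. □

## IV. Intrinsic Cramér-Rao bounds

### A. Closed-form bounds

Define

$$\mathrm{CRB}_U=\frac{k(p-k)}{J},\qquad \mathrm{CRB}_\tau=\frac1k\sum_{i=1}^n\frac{(1+\tau_i)^2}{\tau_i^2}.$$

**Proposition 2** (iCRLB)**.** *Every estimator that is locally unbiased at $\theta$ satisfies*

$$\mathbb E[d_{\mathrm{Gr}}^2]\ge(1-2\kappa)\,\mathrm{CRB}_U, \tag{7}$$

$$\mathbb E[d_\tau^2]\ge\mathrm{CRB}_\tau, \tag{8}$$

$$\mathbb E[d_{\mathcal M}^2]\ge\alpha(1-2\kappa)\,\mathrm{CRB}_U+\beta\,\mathrm{CRB}_\tau. \tag{9}$$

*Proof.* Given in Appendix B. □

Proposition 4 of [1] concerns unbiased estimators and neglects curvature. Both conventions appear in the text preceding it and in its proof. Under them, (7), (8) and (9) are exactly its inequalities (28), (29) and (27), for all dimensions, textures and weights.

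The local form of the hypothesis is useful, because no texture estimator is unbiased at every parameter. Indeed, lowering $\tau_i$ to $\tau_i'$ multiplies the density by at most $(1+\tau_i)^k$. An integrable $\log\hat\tau_i$ therefore keeps a bounded mean as $\tau_i'\to0$. On the other hand, for a fixed $\theta$, the choice

$$\log\hat\tau_i=\log\tau_i+\frac{\|U^Hx_i\|^2/k-1-\tau_i}{\tau_i}$$

gives $\mathbb E_t[a_t]=e^t-1-t=o(t)$ on the scalings and attains (8).

### B. Size of the curvature correction

The factor $1-2\kappa$ in (7) cannot be removed from an exact statement. Suppose that $n\ge k$, and estimate the subspace by the span of $M=[x_1,\dots,x_k]$. Then

$$Z=(I_p-UU^H)M\,(U^HM)^{-1}.$$

The matrix $(I_p-UU^H)M$ is centered Gaussian and independent of $U^HM$, so $Z$ and $-Z$ have the same law. Since $\log_U\hat U$ is a bounded odd function of $Z$, this estimator is unbiased at every parameter. Yet $d_{\mathrm{Gr}}^2\le k\pi^2/4$, which is less than $\mathrm{CRB}_U$ when $J<4(p-k)/\pi^2$.

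For large $J$, however, the approximation made in [1] is justified uniformly over unbiased estimators.

**Proposition 3** (iCRLB with nothing neglected)**.** *There is a constant $C$, depending only on $p$ and $k$, with the following property. Fix $n$ and $\tau$, and suppose that $\log_U\hat U$ has mean zero under $(U,\tau)$ for every $U$. Then, for every $U$,*

$$\mathbb E[d_{\mathrm{Gr}}^2]\ge\big(1-CJ^{-1/5}\big)\,\mathrm{CRB}_U. \tag{10}$$

*Proof.* Given in Appendix C. □

This covers both large samples and high SNR. No smoothness, concentration or equivariance of the estimator is assumed. We do not claim that the exponent $1/5$ is optimal.

## V. Conclusion

The intrinsic bounds of [1] follow from one scalar inequality applied to each coordinate of the error. The factor $\tau_i^2/(1+\tau_i)$ comes from a $2\times2$ determinant, and the factor $k(p-k)$ comes from counting rotations. A vanishing rotation angle gives the published formulas, while a finite angle bounds the effect of curvature.

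## Appendix

### A. Proof of Proposition 1

Let $f_A(x)=\pi^{-m}|A|e^{-x^HAx}$ be the Gaussian density on $\mathbb C^m$ with inverse covariance $A$, where $|\cdot|$ is the determinant. If $qB-(q-1)A$ is positive definite, the Gaussian integral gives

$$\int\Big(\frac{f_B}{f_A}\Big)^qf_A=\frac{|B|^q\,|A|^{1-q}}{|qB-(q-1)A|}. \tag{11}$$

A rotation changes only the law of the component of $x_i$ in the complex plane spanned by $u$ and $v$, and this component is independent of the rest. On that plane, $A=I_2-w_iuu^H$ and $B=I_2-w_iu_tu_t^H$ both have determinant $1-w_i$. In the basis $(u,v)$,

$$qB-(q-1)A=I_2-w_i\begin{pmatrix}1-q\sin^2t&q\sin t\cos t\\ q\sin t\cos t&q\sin^2t\end{pmatrix}.$$

This matrix has trace $2-w_i>0$ and determinant

$$1-w_i-q(q-1)w_i^2\sin^2t=(1-w_i)\big(1-q(q-1)c_i\sin^2t\big)>0 .$$

Thus (11) applies, and the product over the independent samples is (5).

A scaling multiplies the variance of the $k$ independent entries of $U^Hx_i$ by $1+\delta$ and changes nothing else. For each entry, (11) with $q=2$ and $B=A/(1+\delta)$ equals $1/(1-\delta^2)$. This gives (6). □

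### B. Proof of Proposition 2

Fix a test path. We seek a lower bound on $\mathbb E[a_0^2]$, so we may assume that it is finite. By $\mathbb E[a_0]=0$ and (4),

$$\mathbb E[a_0(\Lambda_t-1)]=\mathbb E_t[a_0]=t+\mathbb E_t[a_t]-\mathbb E_t[r_t].$$

Since $\mathbb E[(\Lambda_t-1)^2]=\mathbb E[\Lambda_t^2]-1$, the Cauchy-Schwarz inequality yields

$$\mathbb E[a_0^2]\ \ge\ \frac{t^2}{\mathbb E[\Lambda_t^2]-1}\left(1+\frac{\mathbb E_t[a_t]}t-\frac{\mathbb E_t[r_t]}t\right)^2. \tag{12}$$

Let $t\downarrow0$. Local unbiasedness gives $\mathbb E_t[a_t]/t\to0$.

- For a rotation, (5) gives $\mathbb E[\Lambda_t^2]-1\sim2Jt^2$. Using $(1-y)^2\ge1-2|y|$, we obtain $\mathbb E[a_0^2]\ge(1-2\kappa)/(2J)$.
- For a scaling, $r_t=0$ and (6) gives $\mathbb E[\Lambda_t^2]-1\sim kw_i^2t^2$. Hence $\mathbb E[a_0^2]\ge1/(kw_i^2)$.

Summing in (3) over the $2k(p-k)$ rotations gives (7), and summing over the $n$ scalings gives (8). Their weighted sum is (9). □

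### C. Proof of Proposition 3

Fix a rotation and write $d=d_{\mathrm{Gr}}(U,\hat U)$.

*Step 1: the remainder is cubic.* We show that, for $0\le t\le\pi/2$ and whenever $a_0$ and $a_t$ are defined,

$$|r_t|\le4(d+t)^3\le16(d^3+t^3). \tag{13}$$

For $0\le s\le t$, let $d_s=d_{\mathrm{Gr}}(U_s,\hat U)$. Since $d_{\mathrm{Gr}}(U,U_s)=s$, the triangle inequality gives $d_s\le d+t$. Set

$$\hat P=\hat U\hat U^H,\qquad g_s=\mathfrak{Re}(v_s^H\hat Pu_s).$$

For $s\in\{0,t\}$, apply (2) at $U_s$. The matrix $U_s+Z$ spans the estimated subspace and $U_s^HZ=0$, so

$$\hat PU_s=(U_s+Z)(I_k+Z^HZ)^{-1}=U_sY\cos^2(\Theta)Y^H+X\sin(\Theta)\cos(\Theta)Y^H .$$

Because $v_s^HU_s=0$, the scalar $g_s$ is obtained from $a_s$ by replacing $\Theta$ with $\sin(\Theta)\cos(\Theta)$. The inequality $0\le y-\sin y\cos y\le\frac23y^3$ for $y\ge0$ then gives

$$|a_s-g_s|\le\tfrac23d_s^3,\qquad s\in\{0,t\}.$$

For every $s\in[0,t]$, the relations $u_s'=v_s$ and $v_s'=-u_s$ give

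$$1+g_s'=u_s^H(I_p-\hat P)u_s+v_s^H\hat Pv_s .$$

Both terms are nonnegative. With $P_s=U_sU_s^H$, they are at most $\mathrm{Tr}(P_s(I_p-\hat P))$ and $\mathrm{Tr}((I_p-P_s)\hat P)$ respectively. Each trace equals $k-\|U_s^H\hat U\|_F^2$, the sum of the squared sines of the principal angles. Hence $0\le1+g_s'\le2d_s^2$. Finally,

$$r_t=(a_t-g_t)-(a_0-g_0)+\int_0^t(1+g_s')\,\mathrm ds,$$

so $|r_t|\le\frac43(d+t)^3+2t(d+t)^2$. This proves (13).

*Step 2: choice of the angle.* Put $\varepsilon=J^{-1/5}$. We will take $C\ge40$, so (10) is immediate unless

$$\varepsilon\le1/40\qquad\text{and}\qquad\mathbb E[d^2]\le\mathrm{CRB}_U=k(p-k)\varepsilon^5 .$$

Assume both, and take $t=\varepsilon^3$, so that $Jt^2=\varepsilon$. By (5) and the inequality $\prod_i(1-y_i)\ge1-\sum_iy_i$ for $y_i\in[0,1]$,

$$\mathbb E[\Lambda_t^2]-1\le\frac{2Jt^2}{1-2\varepsilon},\qquad \mathbb E[\Lambda_t^5]\le\frac1{1-20\varepsilon}\le2 .$$

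Since $d\le D:=\pi\sqrt k/2$, Hölder's inequality gives

$$\mathbb E_t[d^3]\le\mathbb E[\Lambda_t^5]^{1/5}\,\mathbb E[d^{15/4}]^{4/5}\le C_0\,\varepsilon^4,\qquad C_0=2^{1/5}\big(D^{7/4}k(p-k)\big)^{4/5}.$$

By (13), it follows that $|\mathbb E_t[r_t]|/t\le16(C_0+1)\varepsilon$. Unbiasedness gives $\mathbb E[a_0]=\mathbb E_t[a_t]=0$, so (12) yields

$$2J\,\mathbb E[a_0^2]\ge(1-2\varepsilon)\Big(1-\frac{\mathbb E_t[r_t]}t\Big)^2\ge1-2\varepsilon-32(C_0+1)\varepsilon .$$

Summing over the rotations proves (10) with $C=40+32C_0$. □
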